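\documentclass[graybox]{svmult}

\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title*{On the path selected by slow fixed-point continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{
The fixed-point continuation method takes one proximal-gradient step for each value of a decreasing penalty parameter. We ask which minimizers it follows when they are not unique, what it does when they jump, and whether the answer depends on the sequence of parameters. For semialgebraic, and more generally tame, convex problems we prove that all slowly decreasing sequences and all admissible step sizes lead to the same curve. At a jump this curve descends through the limits of the sublevel sets of the neighbouring problems, and it need not land at the nearest minimizer. In the semialgebraic case the error is bounded by a power of the largest decrement of the parameter. For $\ell_1$-penalized least squares it is linear in that decrement, and the curve is a known homotopy path. We also show that the iterates converge for every non-increasing sequence, without any summability condition. Both general statements fail for some $C^\infty$ convex problems.
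}

\section{Introduction}\label{sec:intro}

This paper concerns the following family of convex optimization problems.

\begin{problem}\label{problem}
Let $0\le\lambda_{\min}<\lambda_{\max}$. As $\lambda$ decreases through $\Lambda=[\lambda_{\min},\lambda_{\max}]\setminus\{0\}$, follow the sets
\[
S(\lambda)=\argmin_{u\in\R^d}F_\lambda(u),\qquad F_\lambda=f+\lambda g,
\]
where
\begin{itemize}
\item $f:\R^d\to\R$ is convex with $L$-Lipschitz gradient;
\item $g:\R^d\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;
\item each $S(\lambda)$ is non-empty, and its point $m(\lambda)$ of least norm is bounded on $\Lambda$;
\item $f$ and $g$ are \emph{tame}: their restrictions to balls are definable in one o-minimal structure on the real field \cite{Dries}.
\end{itemize}
\end{problem}

The last assumption holds for semialgebraic functions, such as least squares, total variation and the $\ell_1$, group and nuclear norms. It also allows the logistic loss and real analytic functions. The third assumption holds, for instance, if $f$ has a minimizer and $g$ is finite and coercive. We assume neither that minimizers are unique nor that $S(\lambda)$ depends continuously on $\lambda$.

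For $0<\alpha<2/L$, the fixed-point continuation method \cite{Fest,Hale} is
\begin{equation}\label{eq:method}
u_{n+1}=T_{\lambda_n}u_n,\qquad T_\lambda u=\prox_{\alpha\lambda g}(u-\alpha\nabla f(u)).
\end{equation}
A \emph{schedule} is a non-increasing sequence $(\lambda_n)_{n\in\N}$ in $\Lambda$. We call it a \emph{$\delta$-schedule} if
\[
\lambda_0=\lambda_{\max},\qquad \lambda_n\to\lambda_{\min},\qquad \lambda_n-\lambda_{n+1}\le\delta\quad\text{for all }n.
\]
A value may be repeated any number of times. Warm-started runs on a fine grid, with arbitrary stopping rules, are therefore included.

Fest et al.\ \cite{Fest} prove that \eqref{eq:method} converges when $\sum_n|\lambda_n-\lambda|<\infty$ for some $\lambda>0$. They expect a slow schedule, started at a minimizer, to keep every iterate near a minimizer, and they report that the schedule had little visible influence on their computed trade-off curve. That curve only records the values of $g$ and $f$. We ask the corresponding question for the iterates themselves: \emph{as $\delta\to0$, do all $\delta$-schedules follow the same path in $\R^d$?}

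The difficulty lies at the values $b$ where $S$ is discontinuous. There the iterates may have to cross the set $S(b)$, on which $F_b$ is constant. The forces that move them vanish as $\lambda\to b$, possibly at several different orders, and a schedule may spend any amount of time at any distance from $b$. The answer is nevertheless yes. Our main result, Theorem~\ref{thm:main}, shows that the iterates approach a single curve, jumps included. This curve is built from the sublevel sets of the functions $F_\lambda$, and depends neither on the schedule nor on $\alpha$. Theorem~\ref{thm:lasso} gives the sharp error $O(\delta)$ for $\ell_1$-penalized least squares. As a by-product, Theorem~\ref{thm:conv} shows that the iterates converge for every schedule.

Earlier work treats neighbouring questions. Attouch and Cominetti \cite{AttouchCominetti} prove attraction to the path of minimizers under strong convexity. For vanishing parameters, the results of \cite{ACC,Bot,Cabot} give convergence of the whole trajectory under a condition on the decay of the parameter, or when the hierarchical solution is unique. Approximate regularization paths \cite{Ndiaye} control function values only. Slow motion along a smooth manifold of attracting equilibria is classical, see e.g.\ \cite{Katzenberger}. Its convex counterpart, for continuously moving solution sets, is the easy part of our proof. Agostiniani and Rossi \cite{AgostinianiRossi} obtain subsequential limits of slowly driven gradient flows with isolated critical points, whose jumps follow the gradient of the frozen energy. That mechanism is absent here, since the frozen energy is minimal along the whole jump. Moreau's sweeping process \cite{Moreau} resolves a jump by projection, which is not what \eqref{eq:method} does (Example~\ref{ex:proj}). We know of no earlier result that determines the limit across such jumps.

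Section~\ref{sec:curve} constructs the limit curve, and section~\ref{sec:convergence} proves the three theorems. Section~\ref{sec:examples} gives examples of jumps and shows that tameness cannot be replaced by smoothness. Section~\ref{sec:conclusions} concludes.

\section{Limit curve}\label{sec:curve}

We use three facts about o-minimal structures \cite{Dries}. Choices from non-empty definable sets can be made definably in the parameters. A countable definable subset of $\R$ is finite, with a uniform bound in a definable family. A definable function of one variable is piecewise $C^1$ and monotone, again with a uniform bound on the number of pieces.

Let $X$ be a definable set with a definable pseudometric. We say that $X$ has \emph{property (V)} if, in every definable family of curves from a bounded interval to $X$, the total variations are uniformly bounded. The curves need not be continuous. By the third fact, Euclidean balls have property (V). The next lemma adapts the talweg argument of Daniilidis and Drusvyatskiy \cite{DD} to a form that can be applied repeatedly.

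\begin{lemma}\label{lem:var}
Let $X$ have property (V), let $Y$ be definable, and let $\phi:Y\times X\to\R$ be bounded, definable and $1$-Lipschitz in its second argument. Then $Y$ has property (V) for the pseudometric $D_Y(y,y')=\sup_x|\phi(y,x)-\phi(y',x)|$. Moreover, for each definable curve $y$ in $Y$ there are a finite set $E$ and a definable integrable function $\rho$ such that $D_Y(y(s),y(t))\le\int_s^t\rho$ whenever $s\le t$ and $[s,t]\cap E=\emptyset$.
\end{lemma}

\begin{proof}
Let $y$ range over a definable family of curves, and put $\psi(t,x)=\phi(y(t),x)$. For a definable curve $x(\cdot)$ in $X$, let $v(t)$ be the sum of the variations up to time $t$ of $x(\cdot)$ and of $\psi(\cdot,x(\cdot))$. Then
\begin{equation}\label{eq:freeze}
|\psi(s,x(t))-\psi(t,x(t))|\le|v(s)-v(t)|.
\end{equation}
The function $v$ is monotone, and it is uniformly bounded when $x(\cdot)$ also ranges over a definable family.

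Let $E$ be the set of $t$ at which $\psi(\cdot,x)$ is discontinuous for some $x$, and choose such an $x=x(t)$ definably. By \eqref{eq:freeze}, $v$ is discontinuous at every point of $E$. So $E$ is countable, hence finite and of uniformly bounded size.

Put $\rho(t)=\sup_x|\partial_t\psi(t,x)|$, counting a derivative as $0$ where it does not exist. Choose $x(t)$, definably in $t$, $y$ and $N>0$, so that $|(\partial_t\psi)(t,x(t))|\ge\min\{N,\rho(t)/2\}$. By \eqref{eq:freeze}, the left-hand side is at most $v'(t)$ almost everywhere. Integrating and letting $N\to\infty$ gives a uniform bound on $\int\rho$.

On an interval $[s,t]$ that avoids $E$, each $\psi(\cdot,x)$ is continuous and piecewise $C^1$. Hence $D_Y(y(s),y(t))\le\int_s^t\rho$. The total variation of $y$ is therefore at most $\int\rho+4\,\#E\,\sup|\phi|$.
\end{proof}

Fix the starting point $u_0$. The curve $m$ is bounded and definable, so it has finite variation. Let $B$ be the closed ball about the origin of radius
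\[
R=\|u_0\|+2\sup_\Lambda\|m\|+\Var m+1 .
\]
Write $V(\lambda)=\min F_\lambda$ and
\[
K(\lambda,r)=\{u\in B: F_\lambda(u)\le V(\lambda)+r\},\qquad K(\lambda,\infty)=K_\infty=\overline{B\cap\dom g}.
\]
The smallest of these sets is $S_B(\lambda)=S(\lambda)\cap B$. We call $\cK(\lambda)=\{K(\lambda,r):0\le r\le\infty\}$ the \emph{chain} at $\lambda$. Sets are compared in the Hausdorff distance $\haus$. Chains are compared in the Hausdorff distance $D$ induced by $\haus$: two chains are within $w$ if every member of either one is within $w$ of a member of the other.

\begin{property}\label{prop:chains}
Under the assumptions of Problem~\ref{problem}:
\begin{enumerate}
\item There are a finite set $E\subset[\lambda_{\min},\lambda_{\max}]$ containing both endpoints, and a definable integrable function $\rho\ge1$, such that
\begin{equation}\label{eq:rho}
\haus(S_B(\lambda),S_B(\mu))\le D(\cK(\lambda),\cK(\mu))\le\int_\lambda^\mu\rho
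\end{equation}
whenever $\lambda\le\mu$ and $[\lambda,\mu]\subset\Lambda\setminus E$.
\item The one-sided limits $\cK(a+)$, $S_B(a+)$, $\cK(b-)$ and $S_B(b-)$ exist for $\lambda_{\min}\le a<b\le\lambda_{\max}$. For some $\ell>0$, each limit chain is the image of a $1$-Lipschitz, non-increasing path of compact convex sets on $[0,\ell]$. This path starts at $K_\infty$ and ends at $S_B(a+)$, respectively $S_B(b-)$.
\item The chain $\cK(b-)$ contains every non-empty set $S_B(b)\cap\{f\le r\}$.
\end{enumerate}
\end{property}

\begin{proof}
1) Identify $[0,\infty]$ with $[0,1]$ by $r\mapsto r/(1+r)$. The path $r\mapsto K(\lambda,r)$ is right continuous by compactness. It is left continuous by convexity, as one sees by moving points towards $m(\lambda)$. So every chain is compact.

Apply Lemma~\ref{lem:var} with $X=B$, $Y=\Lambda\times[0,\infty]$ and $\phi(y,x)=\dist(x,K(y))$. It shows that $\Lambda\times[0,\infty]$ has property (V) for the pseudometric $\haus(K(y),K(y'))$. Apply the lemma again with this space as $X$, with $Y=\Lambda$, and with
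\[
\phi(\lambda,x)=\min_r\haus(K(x),K(\lambda,r)).
\]
Now $D_Y(\lambda,\mu)=D(\cK(\lambda),\cK(\mu))$. The identity curve gives the second inequality in \eqref{eq:rho}, after enlarging $E$ and $\rho$. For the first, note that $S_B(\lambda)$ is contained in the member of $\cK(\lambda)$ closest to $S_B(\mu)$, and vice versa.

2) By \eqref{eq:rho}, the chains are Cauchy as $\lambda$ approaches a point from one side. By property (V), the paths $r\mapsto K(\lambda,r)$ have lengths bounded by some $\ell$. Parametrize them by arc length from $K_\infty$ downwards, and keep them constant once they reach $S_B(\lambda)$. The theorems of Blaschke and Arzel\`a--Ascoli give a uniformly convergent subsequence, whose limit is the required path.

3) For $\lambda<b$ we have $F_\lambda=\frac\lambda bF_b+(1-\frac\lambda b)f$. So $\cK(\lambda)$ contains
\[
\Big\{u\in B:\ \frac{\lambda}{b-\lambda}\big(F_b(u)-V(b)\big)+f(u)\le r\Big\}.
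\]
As $\lambda\uparrow b$, these compact sets decrease to $S_B(b)\cap\{f\le r\}$.
\end{proof}

We recall Moreau's theorem \cite{Moreau}. If $Z(t)$ is a $1$-Lipschitz path of non-empty compact convex sets, then each point of $Z(0)$ is the start of a unique absolutely continuous curve $\zeta$ with
\begin{equation}\label{eq:sweep}
\zeta(t)\in Z(t),\qquad \langle\dot\zeta(t),y-\zeta(t)\rangle\ge0\quad\text{for a.e. $t$ and all }y\in Z(t).
\end{equation}
This curve, called the sweeping process of $Z$, is $1$-Lipschitz. When the $Z(t)$ are nested sublevel sets, it is a geometric form of steepest descent; compare \cite{DDDL}.

Let $a<b$ be consecutive points of $E$, and put $\theta(\lambda)=\ell+\int_\lambda^b\rho$ for $a\le\lambda\le b$. The \emph{stage} from $b$ to $a$ is the following $1$-Lipschitz path $Z$ on $[0,\theta(a)]$, together with a label $\nu(t)$ that records the parameter.
\begin{itemize}
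\item \emph{Jump part.} On $[0,\ell]$, $Z$ runs down the chain $\cK(b-)$ as in Property~\ref{prop:chains}, and $\nu=b$.
\item \emph{Regular part.} $Z(\theta(\lambda))=S_B(\lambda)$ for $a<\lambda<b$, $Z(\theta(a))=S_B(a+)$, and $\nu=\theta^{-1}$.
\end{itemize}

\begin{definition}
Let $u_0\in S(\lambda_{\max})$. Solve \eqref{eq:sweep} on the successive stages from $\lambda_{\max}$ down to $\lambda_{\min}$. Start the first at $u_0$, and each later one where the previous one ended. The concatenation $(\nu,\zeta):[0,t_*]\to\R\times B$ is the \emph{limit curve}.
\end{definition}

Every stage starts with the set $K_\infty$, so the initial conditions are admissible. The construction involves neither $\alpha$ nor a schedule.

\begin{remark}
Item 3 relates a jump to the trade-off curve. The point $\zeta$ rests until $Z(t)$ has shrunk to $S_B(b)$. It then descends $f$ inside $S(b)$, which corresponds to a straight piece of slope $-b$ in the $g$-$f$ plane. After that it may descend through still smaller sets, on which $f$ and $g$ are both constant. This last phase cannot be seen on the trade-off curve, and it does occur (Example~\ref{ex:group}).
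\end{remark}

\section{Convergence analysis}\label{sec:convergence}

We use the following standard facts \cite{Bauschke,Fest}. The map $T_\lambda$ is non-expansive, and its fixed points form $S(\lambda)$. It is jointly continuous in $(\lambda,u)\in[0,\infty)\times\R^d$, if $T_0$ denotes the projected gradient step on $\overline{\dom g}$. With $u^+=T_\lambda u$, $\lambda\in\Lambda$ and $c=1-\alpha L/2>0$,
\begin{align}
\|u^+-y\|^2&\le\|u-y\|^2-c\|u^+-u\|^2\qquad\text{for }y\in S(\lambda),\label{eq:fejer}\\
\|u^+-y\|^2&\le\|u-y\|^2+(\alpha L-1)\|u^+-u\|^2+2\alpha\big(F_\lambda(y)-F_\lambda(u^+)\big)\label{eq:basic}
\end{align}
for all $y$. We write $s_n=\|u_{n+1}-u_n\|$. The letter $C$ denotes constants that may depend on the problem, on $u_0$ and on $\alpha$, but not on the schedule. We often use that moving one of two points of $B$ by $h$, within $B$, changes their squared distance by at most $4Rh$.

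Three lemmas are needed.

\begin{lemma}\label{lem:steps}
For every schedule, $\|u_n\|\le R-1$ and $\sum_ns_n^2\le C$. If $u_0\in S(\lambda_{\max})$, there are $\sigma(\delta)$ and $\eta(\delta)\ge\delta$, both tending to $0$ with $\delta$, such that every $\delta$-schedule satisfies $s_n\le\sigma(\delta)$ and
\begin{equation}\label{eq:track}
\dist(\lambda_n,E)\ge\eta(\delta)\quad\Longrightarrow\quad\dist(u_n,S_B(\lambda_n))\le\eta(\delta).
\end{equation}
If $f$ and $g$ are semialgebraic, then $\sigma(\delta)$ and $\eta(\delta)$ are $O(\delta^\gamma)$ for some $\gamma>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:fejer}, $\|u_n-m(\lambda_n)\|\le\|u_0-m(\lambda_0)\|+\Var m$, which gives the first bound. Summing \eqref{eq:fejer} with $y=m(\lambda_n)$ then gives $c\sum_ns_n^2\le4R^2+4R\Var m$.

Let $\chi$ be the supremum of $\|T_\lambda u-T_\mu u\|$ over $u\in B$ and $\lambda,\mu\in\Lambda$ with $|\lambda-\mu|\le\delta$. It tends to $0$ with $\delta$. We have $s_0=0$ and $s_{n+1}\le s_n+\chi$. Hence $s_{n-k}\ge s_n/2$ for $0\le k\le s_n/(2\chi)$, and so $s_n^3\le8\chi\sum_ks_k^2$. We may take $\sigma=C\chi^{1/3}$.

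By \eqref{eq:rho}, the function $G(\lambda,u)=\dist(\lambda,E)\dist(u,S_B(\lambda))$, taken to be $0$ for $\lambda\in E$, is continuous on $[\lambda_{\min},\lambda_{\max}]\times B$. It vanishes wherever $u=T_\lambda u$. By compactness, its maximum $G_\sigma$ over the set where $\|u-T_\lambda u\|\le\sigma$ tends to $0$ with $\sigma$. Thus \eqref{eq:track} holds for $\eta=\max\{\delta,\sqrt{G_\sigma}\}$.

For continuous semialgebraic functions $G_1,G_2$ on a compact semialgebraic set, with $G_1=0$ wherever $G_2=0$, the {\L}ojasiewicz inequality gives $|G_1|\le C|G_2|^\gamma$ for some $\gamma>0$ \cite[Corollary 2.6.7]{BCR}. In the semialgebraic case it bounds $\chi$ by a power of $\delta$, and $G_\sigma$ by a power of $\sigma$.
\end{proof}

The next lemma says that, up to a small error, the iterates approach every point of a set in a limit chain until they come close to that set. It is essential that the error does not grow with the number of steps.

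\begin{lemma}\label{lem:thread}
Let $J=(a,\mu]$ or $J=[\mu,b)$ be an interval in $\Lambda\setminus E$, and let $K$ belong to $\cK(a+)$ or $\cK(b-)$, respectively. Let $w\ge\int_J\rho$. Suppose that $\lambda_n\in J$ and $\dist(u_{n+1},K)>2w$ for $i\le n<j$. Then
\[
\|u_j-y\|^2\le\|u_i-y\|^2+\sum_{n=i}^{j-1}s_n^2+16Rw\qquad\text{for all }y\in K.
\]
\end{lemma}

\begin{proof}
Assume $i<j$. By \eqref{eq:rho}, we can choose $Q_i\in\cK(\lambda_i)$ within $w$ of $K$, and then, up to the index $j-1$, sets $Q_{n+1}\in\cK(\lambda_{n+1})$ within $\int_{\lambda_{n+1}}^{\lambda_n}\rho$ of $Q_n$. Let $y_i$ be the projection of $y$ onto $Q_i$, and $y_{n+1}$ the projection of $y_n$ onto $Q_{n+1}$.

Since $\haus(Q_n,K)\le2w$, the point $u_{n+1}\in B\cap\dom g$ lies outside $Q_n$. Hence $F_{\lambda_n}(y_n)<F_{\lambda_n}(u_{n+1})$, and \eqref{eq:basic} gives
\[
\|u_{n+1}-y_n\|^2\le\|u_n-y_n\|^2+s_n^2 .
\]
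Add these inequalities. The closed polygon $y,y_i,\dots,y_{j-1},y$ has length at most $4w$, so the changes of reference point cost at most $16Rw$.
\end{proof}

The last lemma is only used for the $\ell_1$ penalty. It is a form of the known Lipschitz stability of polyhedral sweeping processes, and the idea of its Lyapunov function comes from that literature \cite{DupuisIshii,Krejci}. We include a proof of the version we need.

\begin{lemma}\label{lem:poly}
Let $\mathcal Q$ be a finite set of vectors of norm at most $1$. There is a constant $C_{\mathcal Q}$ with the following property. Let $\beta>0$, and let $x$ be a Lipschitz curve such that, for a.e.\ $t$, $\dot x(t)$ is a non-negative combination of vectors $q\in\mathcal Q$ with $\langle q,x(t)\rangle\le\beta$. Then $\|x(t)\|^2\le\|x(0)\|^2+C_{\mathcal Q}\beta^2$ for $t\ge0$.
\end{lemma}

\begin{proof}
Let $W$ range over $\R^d$ and all intersections of the spaces $q^\perp$, and let $P_W$ be the orthogonal projector. Let $\kappa>0$ be a lower bound for the non-zero numbers $\|P_Wq\|$. Choose $0=c_0<c_1<\dots<c_d$ with $\kappa\sqrt{c_{k+1}-c_k}>1+\sqrt{c_k}$, and put
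\[
\Phi(x)=\max_W\big(\|P_Wx\|^2+c_{\operatorname{codim}W}\,\beta^2\big).
\]
Let $W$, of codimension $k$, attain the maximum at $x$. Comparison with $\R^d$ gives $\|x-P_Wx\|\le\sqrt{c_k}\,\beta$. If $\langle q,P_Wx\rangle>0$, comparison with $W\cap q^\perp$ gives
\[
\langle q,P_Wx\rangle\ge\|P_Wq\|\sqrt{c_{k+1}-c_k}\,\beta>(1+\sqrt{c_k})\beta,
\]
and then $\langle q,x\rangle>\beta$. It follows that $\frac{\dd}{\dd t}\Phi(x(t))=2\langle P_Wx(t),\dot x(t)\rangle\le0$ almost everywhere. Finally, $\|x\|^2\le\Phi(x)\le\|x\|^2+c_d\beta^2$.
\end{proof}

\begin{theorem}\label{thm:conv}
Under the assumptions of Problem~\ref{problem}, the iterates \eqref{eq:method} converge for every $u_0\in\R^d$, every $\alpha\in(0,2/L)$ and every schedule. Let $a=\lim\lambda_n$. The limit lies in $S(a)$ if $a>0$, and it minimizes $f$ over $\overline{\dom g}$ if $a=0$.
\end{theorem}

\begin{proof}
A limit must be a fixed point of $T_a$, so only convergence has to be shown. It is classical if the schedule is eventually constant. Otherwise $\lambda_n>a$ for all $n$, the interval $(a,\lambda_i]$ avoids $E$ for large $i$, and $w_i=\int_a^{\lambda_i}\rho$ tends to $0$.

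Let $Z(t)$, $0\le t\le\ell$, run down $\cK(a+)$. The cluster points of $(u_n)$ form a non-empty compact subset of $Z(0)$. Let $\bar t$ be the largest time at which $Z(\bar t)$ contains a cluster point, and call that point $x$.

If $\bar t=\ell$, then $x\in S_B(a+)$. Project $x$ successively onto $S_B(\lambda_i),S_B(\lambda_{i+1}),\dots$ and apply \eqref{eq:fejer} to these projections. By \eqref{eq:rho}, this gives $\|u_j-x\|\le\|u_i-x\|+4w_i$ for large $i$ and all $j\ge i$. Hence $u_n\to x$.

If $\bar t<\ell$, take $t>\bar t$ and $y\in Z(t)$ with $\|x-y\|\le t-\bar t$. The iterates eventually stay at a fixed positive distance from $Z(t)$. So Lemma~\ref{lem:thread} applies with $K=Z(t)$ and $w=w_i$, for large $i$ and all $j\ge i$. As $\sum_ns_n^2<\infty$, we obtain
\[
\limsup_j\|u_j-y\|\le\liminf_i\|u_i-y\|\le\|x-y\|.
\]
Thus $\limsup_j\|u_j-x\|\le2(t-\bar t)$, and we let $t\downarrow\bar t$.
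\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Problem~\ref{problem}, let $u_0\in S(\lambda_{\max})$ and let $(\nu,\zeta)$ be the limit curve. For each $\alpha\in(0,2/L)$ there is a function $\varepsilon(\delta)$, tending to $0$ with $\delta$, with the following property. For every $\delta$-schedule there are times $0=t_0\le t_1\le\dots$, converging to $t_*$, such that
\begin{equation}\label{eq:main}
\|u_n-\zeta(t)\|+|\lambda_n-\nu(t)|\le\varepsilon(\delta)\qquad\text{for all $n$ and all }t\in[t_n,t_{n+1}].
\end{equation}
In particular, $\|\lim_nu_n-\zeta(t_*)\|\le\varepsilon(\delta)$. Moreover, $\zeta(t)\in S(\nu(t))$ whenever $\nu(t)>0$. If $f$ and $g$ are semialgebraic, one can take $\varepsilon(\delta)=C\delta^\gamma$ for some $\gamma>0$.
\end{theorem}

\begin{proof}
Take $\sigma$ and $\eta$ from Lemma~\ref{lem:steps}. Let $w$ be the largest integral of $\rho$ over a subinterval of $\Lambda$ of length $2\eta$, and put $\beta=w+\sigma$. Then $w\ge2\eta$, and $\beta\to0$ as $\delta\to0$. We may assume that $\beta\le1$ and that the points of $E$ are at least $3\eta$ apart.

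We advance the pair $(n,t)$ from $(0,0)$, changing one coordinate at a time, and we bound the total increase of $\|u_n-\zeta(t)\|^2$. The time at which the index becomes $n$ will be $t_n$. For fixed $u$, take for $y$ in \eqref{eq:sweep} the projection of $u$ onto $Z(t)$. Since $\|\dot\zeta\|\le1$, this gives
\begin{equation}\label{eq:move}
\frac{\dd}{\dd t}\|u-\zeta(t)\|^2\le2\dist(u,Z(t)).
\end{equation}

Consider the stage from $b$ to $a$, with time counted from its start. Let $p$ be the first index with $\lambda_p<b$, and $q$ the first with $\lambda_q<b-\eta$. Then $p<q$ and $\lambda_q\ge b-2\eta$. The stage is entered at $(p,0)$. In the first stage, $u_n=u_0=\zeta(0)$ for all $n\le p$.

\emph{Step 1: the squared steps near $b$ have a small sum.} We claim that
\begin{equation}\label{eq:window}
\sum_{n=p}^{q-1}s_n^2\le C\beta .
\end{equation}
The functions $f$ and $g$ are bounded below on $B$. For $p<n<q$, inequality \eqref{eq:basic} with $y=u_n$ therefore gives
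\[
\frac c\alpha s_n^2\le F_{\lambda_n}(u_n)-F_{\lambda_n}(u_{n+1})\le F_{\lambda_{n-1}}(u_n)-F_{\lambda_n}(u_{n+1})+C(\lambda_{n-1}-\lambda_n).
\]
The right-hand sides add up to at most $F_{\lambda_p}(u_{p+1})-V(\lambda_{q-1})+C\eta$. Inequality \eqref{eq:basic} with $y=m(\lambda_p)$ gives $F_{\lambda_p}(u_{p+1})\le V(\lambda_p)+C\sigma$. Also, $g(m(\lambda))$ is bounded above for $\lambda\ge b/2$, because $V(\lambda)\le F_\lambda(u_0)$. Hence
\[
V(\lambda_p)-V(\lambda_{q-1})\le(\lambda_p-\lambda_{q-1})\,g(m(\lambda_{q-1}))\le C\eta .
\]
Together with $s_p\le\sigma$, this proves \eqref{eq:window}.

\emph{Step 2: the jump part.} Put $N=\lceil\beta^{-1/2}\rceil$, $h=\ell/N$ and $n_0=p$. For $k=1,\dots,N$, let $n_k$ be the first index $n\ge n_{k-1}$ with
\begin{equation}\label{eq:hit}
\dist(u_n,Z(kh))\le2w .
\end{equation}
By \eqref{eq:track} and \eqref{eq:rho}, $\dist(u_q,Z(\ell))\le\eta+w\le2w$. As $Z(\ell)\subset Z(kh)$, all the $n_k$ exist and are at most $q$. Inequality \eqref{eq:hit} also holds for $k=0$ and $n=p$, since $u_p\in K_\infty$.

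We pass from $(n_{k-1},(k-1)h)$ to $(n_k,kh)$ in two moves. First advance the time to $kh$. By \eqref{eq:move} and \eqref{eq:hit}, this costs at most $2h(2w+h)$. Then advance the index to $n_k$. All steps but the last are covered by Lemma~\ref{lem:thread}, with $J=[b-\eta,b)$, $K=Z(kh)$ and $y=\zeta(kh)$. The last step costs at most $4R\sigma$. These bounds also hold at all intermediate pairs. Summing over $k$ and using \eqref{eq:window}, the total cost is at most
\[
2\ell(2w+h)+N(16Rw+4R\sigma)+C\beta\le C\sqrt\beta .
\]

\emph{Step 3: the regular part.} Set $\theta(\lambda)=\theta(a)$ for $\lambda<a$. From $(n_N,\ell)$, advance the time to $\theta(\lambda_{n_N})$, at a cost of at most $4Rw$. As long as $\lambda_n\ge a$, continue by
\[
(n,\theta(\lambda_n))\to(n+1,\theta(\lambda_n))\to(n+1,\theta(\lambda_{n+1})).
\]
We have $\zeta(\theta(\lambda_n))\in S(\lambda_n)$. For $\lambda_n=a$ this holds because $S_B(a+)\subset S(a)$, by continuity of $T_\lambda$. So the first move costs nothing, by \eqref{eq:fejer}.

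If $a+\eta\le\lambda_n\le b-\eta$, then \eqref{eq:track} gives $\dist(u_{n+1},Z(t))\le\sigma+\eta+w$ during the second move. The remaining indices account for a total time of at most $2w$, during which this distance is at most $2R$. By \eqref{eq:move}, the regular part costs at most $C\beta$.

If $a>\lambda_{\min}$, the procedure stops at time $\theta(a)$ and at the first index with $\lambda_n<a$. This is the entry point of the next stage. If $a=\lambda_{\min}$, it continues forever and the time tends to $\theta(a)$.

\emph{Step 4: conclusion.} There are finitely many stages, and $|\lambda_n-\nu(t)|\le2\eta$ at every pair visited. So \eqref{eq:main} holds with $\varepsilon=C\beta^{1/4}$. Letting $\delta\to0$ in \eqref{eq:main} and in $\|u_n-T_{\lambda_n}u_n\|\le\sigma$ shows that $\zeta(t)$ is a fixed point of $T_{\nu(t)}$.

In the semialgebraic case, $\rho$ is semialgebraic and integrable. By Puiseux expansion, each of its finitely many singularities has order less than $1$. Thus $w$ is bounded by a positive power of $\eta$, and Lemma~\ref{lem:steps} gives $\varepsilon(\delta)\le C\delta^\gamma$.
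\end{proof}

We now turn to the type of problem used in the experiments of \cite{Fest}:
\begin{equation}\label{eq:lasso}
f(u)=\tfrac12\|Au-x_0\|^2,\qquad g(u)=\|u\|_1,\qquad\lambda_{\max}=\|A^\top x_0\|_\infty>0,\qquad\lambda_{\min}=0 .
\end{equation}
The homotopy method of Bringmann, Cremers, Krahmer and M\"oller \cite[Algorithm~1]{Bringmann} starts at $z(\lambda_{\max})=0$. At a node $\hat\lambda$, it considers the directions $v$ for which $z(\hat\lambda)+(\hat\lambda-\lambda)v\in S(\lambda)$ for all $\lambda$ slightly below $\hat\lambda$. It takes the one of least Euclidean norm, and follows it for as long as it yields minimizers. By \cite[Theorem~10]{Bringmann}, this gives a continuous path $z(\lambda)\in S(\lambda)$ with finitely many linear pieces, for all $A$ and $x_0$.

\begin{theorem}\label{thm:lasso}
Consider \eqref{eq:lasso} with an arbitrary matrix $A$, and let $u_0=0$ and $\alpha\in(0,2/L)$. There is a constant $C$ such that every $\delta$-schedule satisfies
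\[
\sup_n\|u_n-z(\lambda_n)\|\le C\delta .
\]
\end{theorem}

\begin{proof}
Since the iterates are bounded, we may assume that $2\delta$ is smaller than the gaps between the nodes.

\emph{Step 1: distance to the solution set.} All minimizers of $F_\lambda$ have the same image under $A$, so
\[
S(\lambda)=\{u:Au=Az(\lambda),\ \|u\|_1\le\|z(\lambda)\|_1\}.
\]
By Hoffman's lemma \cite{Hoffman}, the solution set of a consistent linear system is Lipschitz in the right-hand side. Thus $S$ is $M$-Lipschitz on $\Lambda$ for some $M$.

The map $(\lambda,u)\mapsto u-T_\lambda u$ is continuous and piecewise affine on $[0,\lambda_{\max}]\times\R^d$. By Robinson's theorem \cite{Robinson}, on bounded sets the distance to the zero set of such a map is at most a constant $\kappa$ times the norm of its value. Put $\Delta_n=\dist(u_n,S(\lambda_n))$, so that $s_n\le2\Delta_n$. If $2\kappa\Delta_n<\lambda_n$, the zero nearest to $(\lambda_n,u_n)$ has a positive parameter, and hence $\Delta_n\le(1+M)\kappa s_n$. Then \eqref{eq:fejer} gives
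\[
\Delta_{n+1}\le\vartheta\Delta_n+M(\lambda_n-\lambda_{n+1})
\]
with a fixed $\vartheta<1$. The same inequality always holds with $1$ in place of $\vartheta$. Let $M'=M/(1-\vartheta)$. By induction, $\Delta_n\le M'\delta$ up to the first index with $\lambda_n\le2\kappa M'\delta$. Afterwards $\Delta_n$ grows by at most $2\kappa MM'\delta$ in total. So $\Delta_n$ and $s_n$ are $O(\delta)$, uniformly in $n$.

\emph{Step 2: one piece of the homotopy.} Let $J$ be the open interval between a node $\hat\lambda$ and the next one, and let $v$ be the direction used there. The vector $r(\lambda)=A^\top(x_0-Az(\lambda))$ is affine on $J$, and $|r_i(\lambda)|\le\lambda$. So the set $\cE$ of indices with $r_i(\lambda)=\xi_i\lambda$, $\xi_i=\pm1$, is constant on $J$, as are the signs $\xi_i$. Let $H$ be the space of vectors in $\ker A$ supported on $\cE$. The optimality conditions give
\begin{equation}\label{eq:piece}
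S(\lambda)=\{y\in z(\lambda)+H:\ \xi_iy_i\ge0\text{ for }i\in\cE\},\qquad\lambda\in J.
\end{equation}
Let $P$ be the orthogonal projector onto $H$, and let $q_i=\xi_iPe_i$ for $i\in\cE$, where the $e_i$ are the coordinate vectors. We have $PA^\top=0$, and $Pe_i=0$ for $i\notin\cE$. In particular $\sum_{i\in\cE}q_i=Pr(\lambda)/\lambda=0$.

By \eqref{eq:piece}, for every $y\in S(\lambda)$ the direction $(y-z(\hat\lambda))/(\hat\lambda-\lambda)$ is admissible at $\hat\lambda$. As $v$ has least norm, $z(\lambda)$ is the projection of $z(\hat\lambda)$ onto $S(\lambda)$. Thus $\langle v,y-z(\lambda)\rangle\ge0$ on $S(\lambda)$. By Farkas' lemma, $Pv$ is a non-negative combination of those $q_i$ for which $z_i(\lambda)=0$.

For the iterates, $u_{n+1}-u_n=-\alpha\nabla f(u_n)-\alpha\lambda_n\xi^n$ with $\xi^n\in\partial g(u_{n+1})$. Hence
\[
P(u_{n+1}-u_n)=\alpha\lambda_n\sum_{i\in\cE}(1-\xi_i\xi_i^n)\,q_i .
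\]
This is a non-negative combination of those $q_i$ for which $\xi_i(u_{n+1})_i\le0$.

\emph{Step 3: comparison.} Interpolate the pairs $(\lambda_n,u_n)$ with $\lambda_n\in J$ linearly by $(\lambda(t),u(t))$. Put $x(t)=P\big(u(t)-z(\lambda(t))\big)$. By Step 1 and \eqref{eq:piece},
\[
u(t)-z(\lambda(t))=x(t)+O(\delta),\qquad\xi_iu_i(t)\ge-C\delta\quad(i\in\cE),
\]
where $u_i(t)$ is the $i$-th coordinate of $u(t)$. Therefore $\langle q_i,x(t)\rangle=\xi_iu_i(t)-\xi_iz_i(\lambda(t))+O(\delta)$. For $n<t<n+1$ we have
\[
\dot x(t)=P(u_{n+1}-u_n)-(\lambda_n-\lambda_{n+1})Pv .
\]
If $q_i$ occurs in the first term, then $\xi_iu_i(t)\le s_n$ and $\xi_iz_i\ge0$, so $\langle q_i,x(t)\rangle\le C\delta$. If $-q_i$ occurs in the second term, then $z_i=0$, so $\langle-q_i,x(t)\rangle\le C\delta$. Lemma~\ref{lem:poly} with $\mathcal Q=\{\pm q_i\}$ shows that $\|u_n-z(\lambda_n)\|$ grows by at most $C\delta$ while $\lambda_n\in J$.

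Before the first open piece, and between two consecutive ones, the parameter changes by at most $2\delta$. By \eqref{eq:fejer} and the Lipschitz continuity of $z$, the error grows by at most $C\delta$ there too. There are finitely many pieces, and the initial error is $0$.
\end{proof}

\begin{remark}
The order $\delta$ cannot be improved. Take $d=1$, $A=1$, $x_0=1$ and $\alpha\le1$. As long as $\lambda_n=1-n\delta$, one has $z(\lambda_n)-u_n=\delta\big(1-(1-\alpha)^n\big)/\alpha$.
\end{remark}

\section{Examples}\label{sec:examples}

In the formulas defining the first two examples, subscripts denote coordinates.

\subsection{Jumps of the limit curve}

\begin{example}\label{ex:group}
Jumps occur for least squares with a group penalty. Let
\[
f(u)=\tfrac12\|Au-x_0\|^2,\qquad A=\begin{pmatrix}1&1&1&2\\0&1&0&1\end{pmatrix},\qquad x_0=\begin{pmatrix}4\\-1\end{pmatrix},
\]
let $g(u)=\sqrt{u_1^2+u_2^2}+|u_3|+|u_4|$, and let $\Lambda=[\frac12,2]$. A point $u$ is optimal if and only if $y=(x_0-Au)/\lambda$ satisfies $A^\top y\in\partial g(u)$. All minimizers share the same $y$. For $1\le\lambda\le2$ one finds $y=(1,-1)$ and
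\[
S(\lambda)=\{(u_1,0,u_3,\lambda-1):\ u_1,u_3\ge0,\ u_1+u_3=6-3\lambda\}.
\]
The limit curve starts at $(0,0,0,1)$, keeps $u_1=u_3$, and reaches $(\frac32,0,\frac32,0)$ at $\lambda=1$.

For $\lambda<1$, every minimizer has $u_3=0$. Otherwise $|y_1|=1$, and the condition $y_1^2+(y_1+y_2)^2\le1$ forces $y=\pm(1,-1)$. The plus sign requires $u_4=\lambda-1\ge0$. The minus sign requires $u\le0$ and $(Au)_1=4+\lambda$. Both are impossible.

So the limit curve crosses $S(1)$ to $(3,0,0,0)$, while $f$ and $g$ remain constant. The first iterate with $\lambda_n<1$ depends only on parameters in $[1,2]$. By Theorem~\ref{thm:main} on that interval, it tends to $(\frac32,0,\frac32,0)$ as $\delta\to0$. Its distance to $S(\lambda_n)$ is therefore at least $\frac32-o(1)$. In contrast with Theorem~\ref{thm:lasso}, no slow schedule keeps every iterate near a minimizer of its own problem.
\end{example}

\begin{example}\label{ex:proj}
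A jump need not be a projection. Let $\iota_\Pi$ be the indicator function of
\[
\Pi=\{u\in\R^3:\ 0\le u_3\le1,\ u_1+u_2\ge u_3,\ u_1\ge2u_3-1\}.
\]
Take $f(u)=-u_3$, $g(u)=u_3+\iota_\Pi(u)$ and $\Lambda=[\frac12,2]$, and start at the origin. Nothing moves while $\lambda\ge1$. The chain $\cK(1-)$ consists of the sets $B\cap\Pi\cap\{u_3\ge t\}$, $0\le t\le1$. Their sweeping process is
\[
(t/2,t/2,t)\quad\text{for }t\le\tfrac23,\qquad(2t-1,1/3,t)\quad\text{for }t\ge\tfrac23 .
\]
Indeed, the two velocities are $\frac12(1,1,-1)+\frac32(0,0,1)$ and $2(1,0,-2)+5(0,0,1)$. These are non-negative combinations of inner normals of the active constraints. Slow continuation thus selects $(1,\frac13,1)$, whereas for $\lambda<1$ the minimizer nearest to the origin is $(1,0,1)$.
\end{example}

\subsection{A smooth problem for which the schedule matters}

The following example uses an oscillating path of minimizers. Such paths are a known phenomenon in smooth convex optimization; see \cite{BoltePauwels}.

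\begin{example}
Let $Q:\R\to\R$ be $C^\infty$, with $Q=0$ on $[-1,1]$, $0\le Q''\le1$, and $Q''(x)=1$ for $|x|\ge2$. Let $\kappa\ge0$ be $C^\infty$, compactly supported, and equal to $1$ on $[-2,2]$. Put $h(t,x)=\kappa(x)e^{-1/t}(x-\sin\frac1t)^2$ for $t>0$, and $h=0$ for $t\le0$. This function is $C^\infty$ with bounded Hessian. Define
\[
f(t,x)=\tfrac12(t+1)^2+Q(x)+\epsilon h(t,x),\qquad g(t,x)=-t,\qquad\Lambda=[\tfrac12,2].
\]
For small $\epsilon>0$, the function $f$ is convex and $L<2$. Convexity is clear where $|x|\ge2$ or $t\le0$. Elsewhere it follows from
\[
f_{tt}\ge\tfrac12,\qquad f_{xx}\ge2\epsilon e^{-1/t},\qquad|f_{tx}|\le8\epsilon t^{-2}e^{-1/t}.
\]
All assumptions of Problem~\ref{problem} hold except tameness. Take $\alpha=1$. For $\lambda>1$ the unique minimizer is $(\lambda-1,\sin\frac1{\lambda-1})$. For $t<0$ and $|x|\le1$ we have $T_\lambda(t,x)=(\lambda-1,x)$.

Given $\delta\in(0,1)$ and $\xi\in(-1,1)$, choose $\mu\in(1,1+\delta/2)$ with $\sin\frac1{\mu-1}=\xi$. Let a $\delta$-schedule descend to $\mu$ and wait there until the iterate is as close as we wish to $(\mu-1,\xi)$. Then let it step to $1-\delta/2$ and continue downwards. Since $T_{1-\delta/2}(\mu-1,\xi)=(-\delta/2,\xi)$, the second coordinate is frozen near $\xi$ from then on. For every $\delta$, the final points of $\delta$-schedules are therefore dense in the segment $\{-\frac12\}\times[-1,1]$. No curve can satisfy the conclusion of Theorem~\ref{thm:main}.

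Theorem~\ref{thm:conv} fails as well. Let the schedule wait long enough at each of a sequence of values $\mu_k\downarrow1$ with $\sin\frac1{\mu_k-1}=(-1)^k$. The iterates then have the two cluster points $(0,\pm1)$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For tame convex problems, slow fixed-point continuation selects one regularization path, determined by the problem and the starting minimizer. The schedule and the step size have no influence in the limit. The path is swept by the solution sets away from finitely many parameter values, and by limits of sublevel sets at those values. For $\ell_1$-penalized least squares it is the least-norm-direction homotopy of \cite{Bringmann}, which iterative soft-thresholding follows with an error proportional to the largest decrement.

The insensitivity to the schedule observed in \cite{Fest} thus holds, in the slow limit, for the iterates themselves. It does not follow from convexity and smoothness alone. Our proofs are finite-dimensional, and they give no explicit values for the constants or for the exponent $\gamma$.

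\end{document}
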